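# Lower Bounds for Exponential Neuro-Manifolds of Binary Networks with a Fixed Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ binary neurons driven by an arbitrary fixed distribution on $m$ inputs, and ask how large an exponential family must be if its closure is to contain all local maximizers of stochastic interaction. For $n\ge5$ we determine the minimal dimension up to an additive constant. It is $2n+2m+O(1)$ for families of joint distributions and $2n+m+O(1)$ for families of input-output kernels. Without inputs it lies between $2n-4$ and $2n+2$. For $m=o(n)$ we also determine what smaller families can achieve: with $d\le 2n$ parameters, the best worst-case error in total variation is $1-\frac{d}{2n}+o(1)$. In the same regime, if $d\le\beta n$ with fixed $\beta<2$, the worst-case Kullback-Leibler error grows linearly in $n$.

*Key words and phrases.* Stochastic interaction, multi-information, exponential families, neuro-manifolds, van Kampen obstruction, upper bound theorem.

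## 1 Introduction

The hypothesis of invariant maximization of interaction (IMI), formulated by Ay (2002b), views learning as the maximization of the stochastic interaction of the neurons. The environment enters as a fixed distribution on the periphery of the network. Ay proved that local maximizers under this constraint have small support. In Section 4.2 (iii) of the same paper he asked for neuro-manifolds of low dimension that are still rich enough for this optimization. We determine how low the dimension of an exponential neuro-manifold can be, and what is lost below that dimension.

Earlier work provides constructions. For $n\ge 8$ binary neurons without inputs, Ay (2002a) found an exponential family of dimension at most $n^2$ whose closure contains all local maximizers. Matúš and Ay (2003) reduced this to $3n+2$ (see Ay & Knauf, 2006, Corollary 3.1). Their family also contains the factorizable distributions. If this requirement is dropped, the support bound and the neighborliness of cyclic polytopes (Gale, 1963) give $2n+2$. Ay, Montúfar, and Rauh (2013) constructed low-dimensional manifolds of Markov kernels in a similar spirit. For the *global* maximizers without inputs, five dimensions suffice for every $n$ (Ay & Knauf, 2006, Theorem 4.11). Rauh (2013) proved lower bounds for families that approximate *all* distributions. We know of no earlier lower bound for the local maximizers of stochastic interaction.

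The cyclic polytope construction uses nothing about a maximizer except the size of its support. Since maximizers are very special among sparse distributions, one might expect large savings. We show that, for every input distribution, only a bounded number of dimensions can be saved (Theorem 3.5). We also show that, with $o(n)$ inputs, the best a smaller family can do in total variation is asymptotically to spend two parameters on each of the heaviest configurations and to give up the rest (Theorem 3.7).

The new ingredient is a large supply of explicit local maximizers. We combine it with two tools from discrete geometry. The first is the obstruction of van Kampen (1933), which Sanyal (2009) and Matschke, Pfeifle, and Pilaud (2011) applied to projections of polytopes. The second is the sampling method of Clarkson and Shor (1989), used together with the upper bound theorem of McMullen (1970).

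Section 2 fixes the setting. Section 3.1 describes the maximizers, Section 3.2 treats the minimal dimension, and Section 3.3 treats approximation. Section 4 relates the results to local learning and lists what remains open. The proofs are in the Appendix.

## 2 Preliminaries: Exponential Families under a Fixed Input

**(i) Configurations.** Let $Z=\{1,\dots,m\}$ be the set of peripheral configurations (*inputs*) of positive probability, and write $\pi_z=p^\partial(z)$. The case $m=1$ describes a system without inputs. There are $n$ internal binary neurons. A *configuration* is a pair $\omega=(z,x)$, where $z\in Z$ and $x$ is the set of active neurons. The set of configurations is $\Omega$. The elements of the support of a distribution are its *atoms*. By $\mathcal C$ we denote the set of distributions on $\Omega$ with input marginal $p^\partial$.

**(ii) Interaction.** Let $s_v(p)$ be the probability that neuron $v$ is active, and let $h(s)=-s\ln s-(1-s)\ln(1-s)$. The stochastic interaction is the sum of the marginal entropies minus the joint entropy. On $\mathcal C$ it equals

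$$I_p=\sum_{v}h\big(s_v(p)\big)-H(p)+const. \tag{1}$$

A *local maximizer* always means a local maximizer of $I$ in $\mathcal C$. It is *isolated* if $I$ is strictly smaller at all other nearby points of $\mathcal C$. By Proposition 3.3 of Ay (2002b), every local maximizer satisfies

$$|\operatorname{supp}p|\le n+m. \tag{2}$$

Indeed, a larger support carries a segment through $p$ on which the input marginal and all $s_v$ are constant, and $-H$ is strictly convex on this segment.

**(iii) Neuro-manifolds.** Let $\nu:\Omega\to(0,\infty)$ and $T:\Omega\to\mathbb R^d$ be arbitrary. They define the *exponential family*

$$q_\theta(\omega)=\frac{\nu(\omega)e^{\langle\theta,T(\omega)\rangle}}{\sum_{\omega'}\nu(\omega')e^{\langle\theta,T(\omega')\rangle}},\qquad\theta\in\mathbb R^d,$$

and the *kernel family* of the distributions $(z,x)\mapsto\pi_z\,q_\theta(x\,|\,z)$. We say that these families have dimension at most $d$. Adding the indicators of $m-1$ inputs to $T$ gives the following fact.

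$$\text{A kernel family of dimension}\le d\text{ lies in an exponential family of dimension}\le d+m-1. \tag{3}$$

A family is *compatible* if its closure contains all local maximizers. Let $d_{\exp}$ and $d_{\ker}$ be the least dimensions of a compatible exponential family and a compatible kernel family. The family may depend on $p^\partial$. We measure approximation by the Kullback-Leibler divergence $D(p\,\|\,q)$ and by the total variation distance

$$\|p-q\|=1-\sum_\omega\min\{p(\omega),q(\omega)\}.$$

## 3 The Dimension of Compatible Neuro-Manifolds

### 3.1 The Local Maximizers with Private Neurons

The interaction is a difference of concave functions. It becomes concave on a face of $\mathcal C$ if the configurations that compete for the same input have private neurons. Put

$$\psi(t):=h(t)+t\ln t=-(1-t)\ln(1-t),$$

which is strictly concave on $[0,1]$.

PROPOSITION 3.1. *Let $S\subset\Omega$ contain a configuration for every input, and let no neuron be constant on $S$. Suppose that there are a set $J$ of neurons and distinct configurations $\omega_j\in S$, $j\in J$, with the following properties:*

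- *Neuron $j$ is active in $\omega_j$ and nowhere else in $S$.*
- *Every configuration of $S$ other than the $\omega_j$ is the only one in $S$ with its input.*

*Then on the face $\mathcal C_S=\{q\in\mathcal C:\operatorname{supp}q\subset S\}$ the interaction is the strictly concave function*

$$I_q=\sum_{j\in J}\psi\big(q(\omega_j)\big)+\sum_{v\notin J}h\big(s_v(q)\big)+const. \tag{4}$$

*If the maximizer of (4) has support $S$, then it is an isolated local maximizer in $\mathcal C$.*

EXAMPLE 3.2. Let $m=1$, and let $2\le k\le n$ be even. Take $k$ configurations, each with its own private neuron, and let each of the other $n-k$ neurons be active in exactly half of them. The uniform distribution on these configurations maximizes both sums in (4). Hence it is an isolated local maximizer. The non-private neurons thus act as labels that can be chosen almost freely.

A bounded number of label neurons already gives three independent choices for almost every atom, whatever the input distribution is. A *transversal* of disjoint sets $\Delta_1,\dots,\Delta_r$ is a set consisting of one element from each of them.

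PROPOSITION 3.3. *Let $r=n-2$ if $m=1$ and $n\ge3$, and let $r=n+m-5$ if $m\ge2$ and $n\ge5$. For every $p^\partial$ there are disjoint three-element sets $\Delta_1,\dots,\Delta_r\subset\Omega$ such that each transversal equals $\operatorname{supp}p\cap(\Delta_1\cup\dots\cup\Delta_r)$ for some isolated local maximizer $p$.*

### 3.2 The Minimal Dimension

The upper bounds come from (2) and the following constructions. Part (a) is the classical use of the moment curve. The dimension in part (b) is the one that Matschke, Pfeifle, and Pilaud (2011, Theorem 2.6) obtained for skeleta of products of simplices. We include a direct proof for kernels.

PROPOSITION 3.4.

*(a) For each $s\ge1$ there is an exponential family of dimension at most $2s$ whose closure contains all distributions with at most $s$ atoms.*

*(b) For each $e\ge0$ there is a kernel family of dimension at most $2e+m+1$ whose closure contains all $p\in\mathcal C$ with at most $m+e$ atoms.*

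Proposition 3.3 shows that these constructions are almost optimal, even though only the maximizers have to be captured.

THEOREM 3.5. *For $n\ge5$ binary neurons and every input distribution with $m$ atoms,*

$$2n+2m-10\;\le\; d_{\exp}\;\le\;2n+2m,\qquad\quad 2n+m-9\;\le\; d_{\ker}\;\le\;2n+m+1.$$

*For $m=1$ and $n\ge3$,*

$$2n-4\;\le\; d_{\exp}=d_{\ker}\;\le\;2n+2.$$

*The lower bounds remain true if only the isolated local maximizers are required to lie in the closure.*

### 3.3 The Error below the Minimal Dimension

Theorem 3.5 leaves open whether a much smaller family could come close to every maximizer. The next result excludes this. In this section we assume $m\le n$ and put

$$\mu:=m\log_2\Big(1+\frac nm\Big).$$

Then $\mu\ge m$, and $\mu=o(n)$ whenever $m=o(n)$.

PROPOSITION 3.6. *Let $\ell\ge1$ be an integer with $\ell+2m<n$, and put*

$$k_z:=2\lceil \ell\pi_z/2\rceil,\qquad k:=\sum_z k_z\in[\ell,\ell+2m],\qquad L:=n-k.$$

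*Let $\lambda\ge1$ be an integer, and let $\mathcal E$ be an exponential family of dimension at most $d$. Then there is an isolated local maximizer $p$ with $k$ atoms, each of mass at most $1/\ell$, such that every $q\in\mathcal E$ exceeds $2^{\lambda+1-L}$ on at most*

$$j_0:=\frac{d+1}{2}+\frac{9k+L\mu}{\lambda}$$

*atoms of $p$.*

THEOREM 3.7. *The following statements hold for exponential families and for kernel families, for every input distribution with $m\le n$ atoms.*

*(a) There is an absolute constant $C$ with this property. For every family of dimension at most $d\le2n$ there is an isolated local maximizer $p$ such that all members $q$ of the family satisfy*

$$\|p-q\|\;\ge\;1-\frac d{2n}-C\Big(\frac1{\sqrt n}+\frac\mu n\Big).$$

*(b) For every $d\le2n$ there is a family of dimension at most $d$ such that every local maximizer $p$ satisfies*

$$\inf_q\|p-q\|\;\le\;1-\frac{\lfloor d/2\rfloor}{n+m}.$$

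*(c) Fix $0<\beta<2$, and let $n\to\infty$ with $m=o(n)$. For every family of dimension at most $\beta n$ there is an isolated local maximizer $p$ with*

$$\inf_q D(p\,\|\,q)\;\ge\;\Big(\big(1-\sqrt{\beta/2}\,\big)^2\ln2-o(1)\Big)\,n.$$

For $m=o(n)$, the bounds in (a) and (b) both equal $1-\frac d{2n}+o(1)$, uniformly in $d$ and $p^\partial$. In words:

*With few inputs, each pair of parameters secures a fraction $1/n$ of the probability mass of the worst maximizer, and asymptotically no choice of sufficient statistics does better.*

For comparison with (c), the uniform kernel has no parameters and has divergence at most $n\ln2$ from every $p\in\mathcal C$. A family of dimension $\beta n$ with $\beta<2$ therefore improves on this trivial bound by at most a constant factor.

## 4 Discussion

### 4.1 More on Local Parametrizations

The families in Proposition 3.4 share their parameters among all neurons. In contrast, the splitting of the natural gradient in Theorem 3.8 of Ay (2002b) uses a separate parameter vector for each neuron. For exponential models this locality is expensive.

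Let $m\ge2$, and consider a simple network in which the neurons are conditionally independent given the input. Suppose that neuron $v$ is active with probability $1/(1+e^{-\eta_v(z)})$, where $\eta_v$ ranges over an affine subspace of $\mathbb R^Z$ of dimension $d_v$. By Proposition 3.1 with $J=\emptyset$, every deterministic input-output map without a constant neuron is an isolated local maximizer. To have all of them in its closure, the model needs $d_v\ge m-1$ for each $v$.

To see this, suppose that $d_v\le m-2$. Then there is a vector $w\neq0$ with $\sum_zw_z=0$ for which $\langle w,\eta_v\rangle$ is constant on the model. Take a map in which $v$ is active exactly when $w_z>0$. Approaching this map would force $\langle w,\eta_v\rangle\to\infty$, which is impossible.

Such local models thus need at least $n(m-1)$ parameters for the deterministic maximizers alone. A kernel family needs at most $m+1$ for these, and at most $2n+m+1$ for all local maximizers.

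### 4.2 Open Problems and Comments

**(i) The remaining gaps.** We have not determined the additive constants in Theorem 3.5, and we do not claim that the constant in Theorem 3.7 (c) is optimal. The total variation bounds match only for $m=o(n)$. Neurons with more than two states are not treated here.

**(ii) Containing the factorizable distributions.** Theorem 3.5 applies in particular to families that contain the factorizable distributions, as the one of Matúš and Ay does. Our arguments do not decide whether this additional requirement raises the leading constant above $2$.

**(iii) Hidden variables.** The restriction to exponential families and their kernels matters. Any finite set of distributions lies in a linear image of the closure of a two-dimensional exponential family (see Montúfar, Rauh, & Ay, 2013, Lemma 3). Lower bounds for models with hidden variables must therefore also take the size of the hidden part into account.

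## 5 Appendix: Proofs

PROOF OF PROPOSITION 3.1. On $\mathcal C_S$ we have $s_j(q)=q(\omega_j)$ for $j\in J$, and the configurations other than the $\omega_j$ have fixed masses. Substituting this into (1) gives (4). The numbers $q(\omega_j)$ determine $q\in\mathcal C_S$, so (4) is strictly concave.

Let its unique maximizer $p$ have support $S$. No neuron is constant on $S$, so $0<s_v(p)<1$ for all $v$. Hence

$$\Phi(q):=\sum_vh\big(s_v(q)\big)+\sum_{\omega\in S}q(\omega)\ln q(\omega)$$

is Lipschitz near $p$. Let $q\in\mathcal C$ be close to $p$, with $\delta:=q(\Omega\setminus S)>0$. For each input, move the mass outside $S$ to a configuration of $S$ with the same input. This gives $q'\in\mathcal C_S$ with $\|q-q'\|=\delta$. Since $\sum_{\omega\notin S}q(\omega)\ln q(\omega)\le\delta\ln\delta$, there is a constant $c$ such that

$$I_q\;\le\; I_{q'}+c\,\delta+\delta\ln\delta\;<\;I_{q'}\;\le\; I_p$$

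for small $\delta$. If $\delta=0$ and $q\ne p$, then $I_q<I_p$ by uniqueness. □

PROOF OF PROPOSITION 3.3. *The triples.* Let $z_0$ be an input of maximal probability. Distribute the other inputs one at a time over two sets $Z_1,Z_2$, always adding to a set of smallest current probability. The final probabilities $c_1,c_2$ of the two sets satisfy $|c_1-c_2|\le\pi_{z_0}$ and $c_1+c_2+\pi_{z_0}=1$. Therefore

$$c_1\le\tfrac12,\qquad c_2\le\tfrac12. \tag{5}$$

For $m=1$ name the neurons $1,\dots,k,a_1,a_2$, where $k=n-2$. For $m\ge2$ name them $1,\dots,k,a_1,a_2,b_1,b_2$, where $k=n-4$. We use the following $k+m-1=r$ disjoint triples:

$$\big\{(z_0,\{j\}),\ (z_0,\{j,a_1\}),\ (z_0,\{j,a_2\})\big\},\qquad j=1,\dots,k,$$

$$\big\{(z,\{a_i\}),\ (z,\{a_i,b_1\}),\ (z,\{a_i,b_2\})\big\},\qquad z\in Z_i,\ i=1,2.$$

*The support.* Let $\sigma$ be a transversal, and let $W$ be the set of neurons that are never active in $\sigma$. It contains none of $1,\dots,k$. Put

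$$S:=\sigma\cup\{(z_0,\{w\}):w\in W\}.$$

The added configurations belong to no triple. It thus suffices to find an isolated local maximizer with support $S$.

Every neuron is active somewhere in $S$. The neurons $a_1,a_2$ are never active together, so neither is constant, and $|S|\ge2$. Each of $1,\dots,k$ is active only once. The neurons $b_1,b_2$ are inactive in the configuration in which neuron $1$ is active. Hence no neuron is constant on $S$. Proposition 3.1 applies with $J=\{1,\dots,k\}\cup W$, and the $\omega_j$ are exactly the configurations of $S$ with input $z_0$.

Write $t_j=q(\omega_j)$ and $t(A)=\sum_{j\in A}t_j$. For $i=1,2$ let $J_i$ be the set of $j\in\{1,\dots,k\}$ for which $a_i$ is active in $\omega_j$, and put $s_i=c_i+t(J_i)$. Let $J_0=J\setminus(J_1\cup J_2)$. If $a_i\notin W$, then $s_i$ is the probability that $a_i$ is active. If $a_i\in W$, then $Z_i$ and $J_i$ are empty and $h(s_i)=0$. A neuron $b_i\notin W$ is inactive at the input $z_0$, so its entropy is constant on $\mathcal C_S$. Thus (4) reads

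$$\sum_{j\in J}\psi(t_j)+h(s_1)+h(s_2)+const,\qquad t_j\ge0,\quad t(J)=\pi_{z_0}.$$

*The maximizer has no zero entry.* Let $t$ be the maximizer, and suppose that $t_j=0$ for some $j\in J_i$, $i\in\{0,1,2\}$. Move mass to $j$ from an index $l$ with $t_l>0$. The first sum then has the one-sided derivative

$$\psi'(0)-\psi'(t_l)=-\ln(1-t_l)\in(0,\infty].$$

If $l$ can be chosen in $J_i$, then $s_1,s_2$ do not change, which contradicts maximality. So $t(J_i)=0$.

Put $\gamma_0=0$, $\gamma_1=h'(s_1)$ and $\gamma_2=h'(s_2)$, allowing infinite values. By (5) we have $\gamma_i\ge0$. There is also an $i'$ with $t(J_{i'})>0$ and $\gamma_{i'}\le0$:

- If $t(J_0)>0$, take $i'=0$.
- If $t(J_0)=0$ and both $J_1,J_2$ carry mass, then $s_1+s_2=1$. Take $i'$ with $s_{i'}\ge\frac12$.
- If only one class $J_{i'}$ with $i'\in\{1,2\}$ carries mass, then $s_{i'}=1-c_{3-i'}\ge\frac12$ by (5).

Choose $l\in J_{i'}$ with $t_l>0$. The derivative of the whole function is $-\ln(1-t_l)+\gamma_i-\gamma_{i'}>0$, again a contradiction. The maximizer therefore has support $S$, and Proposition 3.1 completes the proof. □

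PROOF OF PROPOSITION 3.4. Choose an injective function $\tau:\Omega\to\mathbb R$ with $z<\tau(z,x)<z+1$, and take $\nu\equiv1$. Let $S=\operatorname{supp}p$.

(a) Use the statistics $\tau,\tau^2,\dots,\tau^{2s}$. Let $g$ be a polynomial of degree less than $s$ with $g(\tau(\omega))=\ln p(\omega)$ on $S$, and let $f(t)=-\prod_{\omega\in S}(t-\tau(\omega))^2$. The distributions proportional to $\exp\big((g+\xi f)\circ\tau\big)$ belong to the family and converge to $p$ as $\xi\to\infty$.

(b) Use the statistics $(-1)^{z-1}\tau(z,x)^i$ for $i=1,\dots,2e+m+1$. Let $|S|=m+e'$ with $e'\le e$, and let $S_z$ be the part of $S$ with input $z$. We require of a polynomial $f$ that $f'$ vanish on $\tau(S)$ and that $f$ be constant on each $\tau(S_z)$. These are $2e'+m$ homogeneous linear conditions. They have a solution $f\ne0$ with $f(0)=0$ and degree at most $2e'+m+1$.

By Rolle's theorem, $f'$ also vanishes between any two consecutive points of $\tau(S_z)$. This gives $2|S_z|-1$ zeros in $(z,z+1)$, and $2e'+m$ zeros in total. Since $f'\neq0$ has degree at most $2e'+m$, these zeros are simple and there are no others.

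Choose the sign of $f$ so that $f'>0$ to the left of all its zeros. Each interval contains an odd number of zeros, so $(-1)^{z-1}f$ increases at the left end of $(z,z+1)$. Its local maxima in this interval are therefore the points of $\tau(S_z)$. They have equal values, so they are exactly its global maximizers on the interval.

Let $g$ have degree less than $m+e'$ and satisfy $(-1)^{z-1}g(\tau(z,x))=\ln p(z,x)$ on $S$. The kernels proportional to $\exp\big((-1)^{z-1}(g+\xi f)(\tau(z,x))\big)$ belong to the family, because the constant term of $g$ cancels in the normalization. They converge to $p(x\,|\,z)$ as $\xi\to\infty$. □

The next lemma is van Kampen's obstruction for joins of three-point sets, in a form suited to exponential families (compare Sanyal, 2009). We derive it from the Borsuk-Ulam theorem: every continuous odd map $S^{r-1}\to\mathbb R^{r-1}$ has a zero (Matoušek, 2003).

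LEMMA 5.1. *Let $\Delta_1,\dots,\Delta_r\subset\Omega$ be disjoint three-element sets with union $\Delta$, and let $\mathcal E$ be an exponential family of dimension at most $d$. If every transversal equals $\operatorname{supp}p\cap\Delta$ for some $p$ in the closure of $\mathcal E$, then $d\ge2r$.*

PROOF. Suppose that $d\le2r-1$. The functions $u:\Delta\to\mathbb R$ with $\sum u(\omega)=0$ and $\sum u(\omega)T(\omega)=0$ form a space of dimension at least $3r-d-1\ge r$. Let $\operatorname{med}_i(u)$ be the median of the three values of $u$ on $\Delta_i$. It is a continuous odd function of $u$. Apply the Borsuk-Ulam theorem to $\big(\operatorname{med}_i(u)-\operatorname{med}_r(u)\big)_{i<r}$ on the unit sphere of an $r$-dimensional subspace. We obtain $u\neq0$ whose $r$ medians coincide. After a change of sign, their common value is nonnegative.

Let $\sigma$ consist of one minimizer of $u$ from each $\Delta_i$. Then $u\ge0$ on $\Delta\setminus\sigma$. Choose $p$ in the closure of $\mathcal E$ with $\operatorname{supp}p\cap\Delta=\sigma$. For all $q\in\mathcal E$,

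$$\sum_{\omega\in\Delta}u(\omega)\ln q(\omega)=\sum_{\omega\in\Delta}u(\omega)\ln\nu(\omega).$$

As $q\to p$, the terms on the left with $\omega\in\sigma$ stay bounded, while $\ln q(\omega)\to-\infty$ on $\Delta\setminus\sigma$. The right-hand side is constant, so $u=0$ on $\Delta\setminus\sigma$. By the choice of $\sigma$ this gives $u\le0$ on $\Delta$. Since $\sum u(\omega)=0$, we get $u=0$, a contradiction. □

PROOF OF THEOREM 3.5. The upper bounds follow from (2) and Proposition 3.4 with $s=n+m$ and $e=n$. With $r$ as in Proposition 3.3, Lemma 5.1 gives $d_{\exp}\ge2r$. By (3) it also gives $d_{\ker}\ge2r-m+1$. For $m\ge2$ these are the stated bounds. For $m=1$ the two kinds of families coincide and $2r=2n-4$, which also implies the general bounds in this case. Only isolated local maximizers were used. □

For Proposition 3.6 we need the Clarkson-Shor bound on sets cut off by half-spaces, with explicit dependence on the dimension. We use the following weak form of McMullen's upper bound theorem: a simplicial polytope of dimension $R$ with at most $P$ vertices has at most $2\sum_{i\le R/2}\binom Pi$ facets.

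LEMMA 5.2. *Consider $P$ indexed points in $\mathbb R^R$, $R\ge1$, with repetitions allowed. The number of $j$-element index sets that consist of exactly the points in some open half-space is at most*

$$2^{2R+j+1}\sum_{i\le R/2}\binom Pi .$$

PROOF. The case $P\le R$ is trivial, so let $P>R$. Each set in question can be strictly separated from its complement, and this persists under small perturbations. We may thus assume that the points are in general position.

Let $A$ be one of the sets. The affine functions that are nonnegative on $A$ and nonpositive on the other points form a nonzero pointed polyhedral cone in $\mathbb R^{R+1}$. A generator of an extreme ray vanishes at exactly $R$ of the points. It defines an oriented hyperplane with at most $j$ points on its open positive side. The set $A$ consists of these points and some of the $R$ points on the hyperplane. Hence the number of sets is at most $2^R$ times the number $N$ of such oriented hyperplanes.

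Retain each point independently with probability $\frac12$. For each of the $N$ hyperplanes, with probability at least $2^{-R-j}$ its $R$ points are retained and all points on its positive side are discarded. When this happens, it is an outward-oriented facet hyperplane of the convex hull of the sample. (If only $R$ points are retained, there are just two oriented hyperplanes through them.) Taking expectations gives $2^{-R-j}N\le2\sum_{i\le R/2}\binom Pi$. □

PROOF OF PROPOSITION 3.6. *Random maximizers.* Assign an input $z(i)$ to each neuron $i\in\{1,\dots,k\}$, using each input $z$ exactly $k_z$ times. The other $L$ neurons serve as labels. For a set $y$ of label neurons put $\omega_i(y):=(z(i),\{i\}\cup y)$.

Call $(y_1,\dots,y_k)$ *balanced* if, for every input $z$, each label neuron belongs to exactly half of the sets $y_i$ with $z(i)=z$. In that case give $\omega_i(y_i)$ the mass $\pi_{z(i)}/k_{z(i)}\le1/\ell$. The resulting distribution lies in $\mathcal C$. It maximizes the first sum in (4), by concavity of $\psi$ within each input. It also maximizes the second sum, since every label neuron is active with probability $\frac12$. No neuron is constant on its support, so it is an isolated local maximizer by Proposition 3.1.

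Choose $y_1,\dots,y_k$ independently and uniformly. We have $\binom{k_z}{k_z/2}2^{-k_z}\ge(k_z+1)^{-1}$. With the inequality of arithmetic and geometric means, this gives

$$\Pr(\text{balanced})\;\ge\;\prod_z(k_z+1)^{-L}\;\ge\;\Big(1+\frac km\Big)^{-mL}\;\ge\;2^{-L\mu}. \tag{6}$$

*Heavy configurations.* Put $M=2^\lambda$, $R=d+1$ and $j=\lfloor j_0\rfloor+1$. If $j>k$, any balanced choice proves the claim. So assume $j\le k$, which implies $R<2j\le2k$. For $q\in\mathcal E$ let

$$B_q:=\{\omega:q(\omega)>2M\,2^{-L}\}.$$

Then $|B_q|\le2^L/(2M)$. Moreover, $B_q$ is the preimage of an open half-space under the map $\widetilde T=(T,\ln\nu):\Omega\to\mathbb R^R$.

Fix $A\subset\{1,\dots,k\}$ with $|A|=j$. Let $\rho$ be the probability that, for some $q\in\mathcal E$, the set $B_q$ contains $\omega_i(y_i)$ for all $i\in A$. To estimate $\rho$, draw independent uniform labels $y_{i,s}$ for $i\in A$ and $1\le s\le M$. Consider the $jM$ indexed points $\widetilde T(\omega_i(y_{i,s}))$.

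Fix a map $\phi:A\to\{1,\dots,M\}$ and reveal the labels $y_{i,\phi(i)}$. With probability $\rho$, some $B_q$ contains all $\omega_i(y_{i,\phi(i)})$. In that event choose such a $q$, depending only on the revealed labels. The images of the injective maps $y\mapsto\omega_i(y)$ are disjoint for different $i$. Hence the conditional expected number of the remaining pairs $(i,s)$ with $\omega_i(y_{i,s})\in B_q$ is at most $(M-1)|B_q|2^{-L}\le\frac12$. Therefore, with probability at least $\rho/2$, the graph of $\phi$ is exactly the set of indices in an open half-space.

Summing over the $M^j$ maps $\phi$ and applying Lemma 5.2, we obtain

$$\frac\rho2\,M^j\;\le\;2^{2R+j+1}\sum_{i\le R/2}\binom{jM}{i}\;\le\;2^{2R+j+1}M^{R/2}\Big(1+\frac1M\Big)^{jM}\;\le\;2^{2R+j+1}e^jM^{R/2}.$$

There are at most $2^k$ choices of $A$. Recall that $j\le k$, $R<2k$ and $k\ge2$. The probability that some $B_q$ contains at least $j$ of the configurations $\omega_i(y_i)$ is therefore at most

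$$2^{k+2R+j+2}\,e^j\,M^{R/2-j}\;\le\;2^{9k-\lambda(j-R/2)}\;<\;2^{-L\mu},$$

where the last step uses $j>j_0$. By (6), some balanced choice avoids this event. □

PROOF OF THEOREM 3.7. By (3), a family of either kind with dimension at most $d$ lies in an exponential family of dimension at most $d+m-1$. In (a) and (c) we apply Proposition 3.6 to this larger family, so that

$$j_0=\frac{d+m}2+\frac{9k+L\mu}\lambda .$$

(a) Put $w=\lceil\sqrt n\,\rceil$ and $\ell=n-2m-2w$. If $\ell<n/2$, then $n^{-1/2}+\mu/n>\frac18$, and the claim is trivial for $C\ge8$. Otherwise $L\ge2w$, and we take $\lambda=\lfloor L/2\rfloor$. Then $\lambda\ge w$ and $L\le3\lambda$, so $j_0\le d/2+9\sqrt n+4\mu$. For the maximizer $p$ of Proposition 3.6 and every member $q$ of the family,

$$1-\|p-q\|\;\le\;\frac{j_0}{\ell}+k\,2^{\lambda+1-L}\;\le\;\frac d{2\ell}+\frac{18\sqrt n+8\mu}{n}+2n\,2^{-w}.$$

Since $d\le2n$ and $\ell\ge n/2$, we have $\frac d{2\ell}\le\frac d{2n}+\frac{4(m+w)}n$. All terms other than $\frac d{2n}$ are $O(n^{-1/2}+\mu/n)$, with an absolute constant.

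(b) Put $s=\lfloor d/2\rfloor$. We may assume $s\ge1$. Take the exponential family of Proposition 3.4 (a). Let $S'$ consist of the $s$ heaviest atoms of $p$, or of all atoms if there are fewer. By (2), $p(S')\ge s/(n+m)$. The closure of the family contains $p(\cdot\,|\,S')$, which is at least $p$ on $S'$. Its distance from $p$ is thus at most $1-p(S')$.

For the kernel family with the same statistics, let $q_\theta\to p(\cdot\,|\,S')$. Let $S'_z$ be the part of $S'$ with input $z$. For $(z,x)\in S'$,

$$\pi_z\,q_\theta(x\,|\,z)\;\longrightarrow\;\frac{\pi_z\,p(z,x)}{p(S'_z)}\;\ge\; p(z,x).$$

This gives the same bound.

(c) Put $\alpha=\sqrt{\beta/2}$, $\ell=\lceil\alpha n\rceil$ and $\lambda=\lceil\sqrt{n\mu}\,\rceil$. For large $n$ we have $\ell+2m<n$. Since $1\le\mu=o(n)$,

$$\lambda=o(n),\qquad\frac{9k+L\mu}\lambda\le10\sqrt{n\mu}=o(n),\qquad L=(1-\alpha-o(1))\,n.$$

It follows that $j_0/\ell\le\frac{\beta}{2\alpha}+o(1)=\alpha+o(1)$. For every member $q$ of the family, the atoms on which $q\le2^{\lambda+1-L}$ carry $p$-mass at least $1-j_0/\ell$. As $H(p)\le\ln n$,

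$$D(p\,\|\,q)\;\ge\;\Big(1-\frac{j_0}\ell\Big)(L-\lambda-1)\ln2-\ln n\;\ge\;\big((1-\alpha)^2\ln2-o(1)\big)\,n.\qquad□$$
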